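# OPTIMAL EVALUATION COMPLEXITY FOR THE GLOBAL OPTIMIZATION OF DISCONTINUOUS SUBANALYTIC FUNCTIONS SMOOTHED VIA GAUSSIAN CONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization, over a compact convex set in $\mathbb R^n$, of the Gaussian convolution $F$ of a black-box function $f$. Maggiar, Wächter, Dolinskaya, and Staum proposed this problem for simulations with deterministic computational noise. We assume that $f$ is globally subanalytic and that an upper bound on its polynomial growth exponent is known. The function may have jumps along unknown surfaces with corners and cusps.

We give a deterministic algorithm that, from $M$ evaluations of $f$, approximates $F$ and its derivatives and finds a global minimizer with objective error $O(\exp(-cM^{1/n}))$. Accuracy $\epsilon$ therefore costs $O(\log^n(1/\epsilon))$ evaluations. This order is optimal, even among randomized algorithms and even if the unknown part of $f$ is analytic on a known cube. The same rate is obtained for the integral of any bounded subanalytic function on a cube. In contrast, Gaussian sampling with fixed variance cannot converge faster than polynomially on this class, whatever weights are used.

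The dimension is fixed, the constants depend on $f$, and only evaluations of $f$ are counted.

**Key words.** Derivative-free optimization; deterministic computational noise; Gaussian smoothing; evaluation complexity; subanalytic functions; adaptive integration

**AMS subject classifications.** 90C56, 65D30, 65Y20, 32B20

## 1. Introduction.

This paper determines how many evaluations of a function $f:\mathbb R^n\to\mathbb R$ are needed to solve

$$\min_{x\in C}F(x),\tag{1.1}$$

where $C\subset\mathbb R^n$ is nonempty, compact and convex, $\sigma>0$, and

$$F(x)=(f*\phi_\sigma)(x)=\int_{\mathbb R^n}f(y)\phi_\sigma(y;x)\,dy,\qquad \phi_\sigma(y;x)=\frac{e^{-\|y-x\|^2/2\sigma^2}}{(2\pi\sigma^2)^{n/2}}.\tag{1.2}$$

We suppose that $f$ is globally subanalytic (see Section 1.1) and that

$$|f(y)|\le K_f(1+\|y\|)^q\tag{1.3}$$

for a known integer $q\ge0$ and an unknown constant $K_f$. The algorithm has access only to values of $f$. It is told nothing about the number, position, or shape of the discontinuities.

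Problem (1.1) was studied by Maggiar, Wächter, Dolinskaya, and Staum [12]. Their trust-region method draws Gaussian samples around its iterates and trial points and reuses them through importance sampling. Under a growth condition alone, they show that its limit points are almost surely stationary. They give no rate, and the usual Monte-Carlo cost of estimating one value of $F$ to accuracy $\epsilon$ is of order $\epsilon^{-2}$.

Our main result, Theorem 3.8, gives a deterministic algorithm that uses at most $M$ evaluations and returns a point $x\in C$ with

$$F(x)-\min_CF\le K\exp(-cM^{1/n}).\tag{1.4}$$

Here $c>0$ depends on $f$ and $q$, and $K$ depends in addition on $\sigma$ and $C$. Theorem 4.1 shows that the exponent $1/n$ is optimal and that $c$ must depend on $f$. The difficult functions in that theorem have no unknown discontinuities. Within the subanalytic class, unknown discontinuities therefore do not change the optimal order of convergence.

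### 1.1. Motivation: The Structure of Computational Noise.

The noise considered in [12] comes from branches in a program, such as the stopping test of an inner solver or the decision to refine a mesh. Its output is discontinuous, but it has much more structure than an arbitrary measurable function.

The *globally subanalytic* sets form the smallest collection that contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and is closed under products, Boolean operations, and projections [6]. A function is globally subanalytic if its graph is. From now on we omit the word "globally."

A program computes a subanalytic function if it executes a bounded number of steps of the following kinds:

- arithmetic operations, roots, and comparisons;
- rounding of a bounded quantity;
- evaluation of an analytic function whose argument stays in a compact subset of its domain.

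This includes solvers with a tolerance and an iteration limit, table lookups, and mesh refinement of bounded depth. The functions $\sin$ and $\exp$ are allowed on bounded ranges, but not on the whole line.

### 1.2. Smoothing.

Gaussian smoothing is a standard tool in derivative-free optimization; see [13] and the survey [3]. It is usually implemented by sampling from the smoothing kernel. Proposition 4.2 shows that, for fixed $\sigma$, this limits the convergence to a polynomial rate even when $f$ has a single planar jump.

Our evaluation points do not depend on $\sigma$ or $C$. The algorithm builds one surrogate for $f$, and its convolutions approximate those of $f$ for every $\sigma>0$. The choice of $\sigma$, which [12] leaves to the user, can thus be made after the simulations have been run.

### 1.3. Integration of Discontinuous Functions.

In one dimension, Plaskota and Wasilkowski [15] showed that adaptive quadrature asymptotically recovers the rate for $C^r$ functions in the presence of finitely many unknown singularities.

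In several dimensions, He and Wang [9] obtained a root mean square error of nearly $M^{-1/2-1/(4n-2)}$ for randomized quasi-Monte Carlo on a class of discontinuous integrands. Higher polynomial orders are available with additional structure. Preintegration [8] uses a variable that crosses the jump monotonically, and the method of [17] uses a level-set function for the interface. Amir and Levin [1] give high-order approximations across certain smooth singular surfaces. Bareilles et al. [2] prove polynomial approximation rates for Lipschitz tame functions. We know of no earlier polylogarithmic evaluation bound for general black-box subanalytic integrands.

The closest idea to ours is due to Lairez, Mezzarobba, and Safey El Din [10]. They compute the volume of an explicitly given semialgebraic set from a few slices, by analytic continuation along a differential equation derived from the defining polynomials. We borrow this recursion over slices. In our setting, no defining equations are available, a differential equation of that kind need not exist, and the singular slices are unknown.

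The main step is Lemma 3.6. It shows that the singularities of a partial integral can be located from inexact data with exponential accuracy. As a result, only singularities of codimension one have to be treated at each level of the recursion. Corners and cusps of $f$ are never resolved. We rely on the structure theory of subanalytic functions and their integrals [4, 5, 11, 14] and on classical estimates for analytic continuation [19].

### 1.4. Notation and Structure of the Paper.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the norm of $L^1(0,1)$. The letters $c$ and $K$ denote positive constants that may change from line to line. The integer $N$ is the grid resolution, and $\Gamma=\{1/N,2/N,\dots,1\}$. As in information-based complexity [18], computation with values already obtained is unrestricted. At resolution $N$, each evaluation may carry an arbitrary absolute error of at most $e^{-N}$.

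Section 2 describes the algorithm, and Section 3 proves its convergence rate. Section 4 gives the lower bounds. We conclude in Section 5.

## 2. Description of the Algorithm.

### 2.1. Nested Integration.

We first treat a problem on a cube. Let $\psi:[0,1]^n\to\mathbb R^d$ be a bounded subanalytic black-box function. Let $w(\xi,z)\in\mathbb R^d$ be a known weight, analytic near $[0,1]^m\times[0,1]^n$, where $m\ge0$. For $0\le k\le n$ define

$$g_k(\xi,z_1,\dots,z_k)=\int_{[0,1]^{n-k}}w(\xi,z)^T\psi(z)\,dz_{k+1}\cdots dz_n.\tag{2.1}$$

At level $k\ge1$ we write $\lambda=(\xi,z_1,\dots,z_{k-1})$ and $t=z_k$, so that $g_{k-1}(\lambda)=\int_0^1g_k(\lambda,t)\,dt$.

We use two estimates of $g_k$. The *coarse value* $R_k$ replaces the integral in (2.1) by the average over $\Gamma^{n-k}$. The *fine value* $V_k$ is computed recursively, starting from $V_n=R_n$. Coarse values have error $O(1/N)$ everywhere. Fine values will be exponentially accurate on a dense open set, which the algorithm does not know.

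### 2.2. Selection of Sample Points.

Fix $z'=(z_1,\dots,z_{k-1})$. Give an interval $[\alpha,\beta]$ the score

$$D(\alpha,\beta)=N^{-(n-k)}\sum_{v\in\Gamma^{n-k}}\|\psi(z',\beta,v)-\psi(z',\alpha,v)\|.\tag{2.2}$$

Start with $T=\Gamma\cup\{0\}$ and the $N$ intervals between these points. In round $\ell=1,\dots,N$, do the following.

1. Keep the $\lfloor\sqrt{N/\ell}\rfloor$ current intervals with the highest scores.
2. For each kept interval $[\alpha,\beta]$, add to $T$ those of the points $2\alpha-\beta$, $(\alpha+\beta)/2$, $2\beta-\alpha$ that lie in $[0,1]$.
3. Replace each kept interval by its two halves.

Since $\sum_{\ell\le N}\sqrt{N/\ell}\le2N$, the final set satisfies $|T|\le8N$. It does not depend on $\xi$.

### 2.3. Model Construction.

For $j\ge2$, let $\mathcal H_j$ consist of the functions $h:[0,1]\to\mathbb R$ with *breakpoints* $0=\theta_0<\dots<\theta_l=1$, at least $1/j$ apart, that satisfy (H1)–(H3) below. The open intervals between breakpoints are called *pieces*. Values at the breakpoints are unrestricted.

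**(H1)** On each side of a breakpoint $\theta$ within $[0,1]$,

$$h(t)=\sum_{a,b}|t-\theta|^a(\log|t-\theta|)^b\,h^\pm_{ab}(t)\qquad\text{for }0<\pm(t-\theta)<\tfrac1{4j}.\tag{2.3}$$

Here $a\in[0,1)\cap\frac1{j!}\mathbb Z$ and $b\in\{0,\dots,j\}$. The coefficients $h^\pm_{ab}$ are holomorphic and bounded by $j$ on the disc $|t-\theta|<1/(4j)$, and $h^\pm_{0b}(\theta)=0$ for $b\ge1$.

**(H2)** If $t\in[0,1]$ has distance at least $1/(8j)$ from all breakpoints, then $h$ extends holomorphically, with bound $j$, to the disc of radius $1/(16j^2)$ about $t$.

**(H3)** At an interior breakpoint, the jump $h^+_{00}(\theta)-h^-_{00}(\theta)$ is zero or has modulus at least $1/j$.

Coefficients with $(a,b)\ne(0,0)$ are called *singular*. The coefficients are determined by $h$ and $\theta$, because distinct terms $\tau^{a+i}(\log\tau)^b$, $i=0,1,\dots$, have distinct orders as $\tau\downarrow0$. Cauchy's estimate gives

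$$|h'(t)|\le K_j\operatorname{dist}(t,\{\theta_i\})^{-1+1/(2\cdot j!)}.\tag{2.4}$$

Hence the members of $\mathcal H_j$ have a common modulus of continuity on their pieces. They also have uniformly bounded variation if the values at breakpoints are ignored.

### 2.4. Model Acceptance Test.

For given $\lambda$, a function $h\in\mathcal H_j$ is *admissible* if:

**(A1)** $|h(t)-R_k(\lambda,t)|<N^{-1/2}$ for all $t\in T$.

**(A2)** Every piece of $h$ contains an interval $I$ of length $1/j^2$ such that $|h(t)-V_k(\lambda,t)|<e^{-N/j}$ for all $t\in I\cap\Gamma$.

We take the least $j\le N$ for which an admissible function exists and let $h_k(\lambda,\cdot)$ be any such function. If there is none, we set $h_k(\lambda,\cdot)=0$.

**Algorithm 1** (level $k$, with $z_1,\dots,z_{k-1}$ given).

- **Step 1: Sampling.** Construct $T$ as in Section 2.2. Evaluate $\psi(z',t,v)$ for $t\in T$ and $v\in\Gamma^{n-k}$. This determines $R_k$ on $T$ for all $\xi$.
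- **Step 2: Recursion.** If $k<n$, run level $k+1$ for each $z_k\in\Gamma$ to obtain $V_k$. If $k=n$, set $V_n=R_n$.
- **Step 3: Model selection.** For each $\xi$, select $h_k(\lambda,\cdot)$ and return $V_{k-1}(\lambda)=\int_0^1h_k(\lambda,t)\,dt$.

A run started at level 1 makes $N^{k-1}$ calls at level $k$. Each uses at most $8N^{n-k+1}$ evaluations in Step 1. The total is at most $8nN^n$ evaluations of $\psi$, shared by all $\xi$.

### 2.5. Complete Algorithm.

The Gaussian kernel is not subanalytic on $\mathbb R^n$. We use polar coordinates so that it enters only after the recursion has ended. For $t\in[0,1)$ put $r=t/(1-t)$ and

$$G_f(\xi)(t)=(1-t)^q\int_{S^{n-1}}f(ru)e^{\xi^Tu}\,du.\tag{2.5}$$

Parametrize the sphere by the radial projections $u_1(v),\dots,u_{2n}(v)$, $v\in[0,1]^{n-1}$, of the faces of $[-1,1]^n$. Let $J_i(v)$ be their surface Jacobians. For $n=1$, take $u_1=1$, $u_2=-1$, and $J_i=1$. With $z=(t,v)$, set

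$$\psi_i(z)=(1-t)^qf(ru_i(v)),\qquad w_i(\xi,z)=J_i(v)e^{\xi^Tu_i(v)},\tag{2.6}$$

and let $\psi=0$ at $t=1$. By (1.3), $\psi$ is bounded. It is subanalytic, and $g_1(\xi,\cdot)=G_f(\xi)$.

**Algorithm 2** (input: $n$, $q$, $N$).

- **Step 1: Integration.** Run Algorithm 1 on (2.6) to obtain $h_1(\xi,\cdot)$ for $\xi\in[0,1]^n$.
- **Step 2: Surrogate.** Find the least $j\in\{1,\dots,N\}$ for which there are a dyadic cube $\Xi\subset[0,1]^n$ of side $2^{-j}$ and a Borel function $f_N$ with
$$|f_N(y)|\le j(1+\|y\|)^q,\qquad \sup_{\xi\in\Xi\cap\mathbb Q^n}\|G_{f_N}(\xi)-h_1(\xi,\cdot)\|_1<e^{-N/j}.\tag{2.7}$$
Choose such an $f_N$, or set $f_N=0$ if there is none.
- **Step 3: Optimization.** Given $\sigma$ and $C$, return $F_N=f_N*\phi_\sigma$ and a minimizer $x_N$ of $F_N$ over $C$.

Algorithm 2 uses at most $16n^2N^n$ evaluations of $f$. Its data-fitting tests are strict inequalities in separable spaces, so the models and the surrogate can be selected from fixed countable lists.

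## 3. Algorithm convergence.

The main result of this section is Theorem 3.8. It requires the following.

**Assumption 1.** *The function $f$ is subanalytic and satisfies* (1.3).

We call an approximation *exponentially accurate at* a point if there are a neighborhood of that point, a constant $c>0$, and an integer $N_0$ such that the error is at most $e^{-cN}$ throughout the neighborhood for all $N\ge N_0$. Errors are taken in the worst case over the evaluation errors and the choices left open in Section 2.

### 3.1. Structure of the Partial Integrals.

We use three known facts about subanalytic functions.

**(F1)** *Uniform monotonicity* [6, 7]. For subanalytic $u(\lambda,t)$, the interval $[0,1]$ splits into points and open intervals on which $u(\lambda,\cdot)$ is monotone. Their number is bounded independently of $\lambda$.

**(F2)** *Integration* [5], [4, Theorem 1.3]. If $u(\lambda,v)$ is subanalytic and integrable in $v$ for every $\lambda$, then $\int u(\lambda,v)\,dv$ is a polynomial in finitely many subanalytic functions of $\lambda$ and logarithms of positive subanalytic functions of $\lambda$.

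**(F3)** *Puiseux expansions with parameters* [14]; see also the preparation theorem of [11]. Let finitely many subanalytic functions $u(\lambda,t)$ be given, with $\lambda$ in an open cube and $t\in[0,1]$. Near every $\lambda_0$ in a dense open set there are analytic functions $0=\theta_0(\lambda)<\dots<\theta_l(\lambda)=1$ and an integer $p\ge1$ with the following properties. Each $u$ is analytic between the graphs of the $\theta_i$. On each side of each graph, $u(\lambda,\theta_i(\lambda)\pm s^p)$ is, for small $s>0$, either identically zero or an integer power of $s$ times a function that is analytic and nonzero at $(\lambda_0,0)$.

**Lemma 3.1.** *There is a constant $K$ such that $|R_k-g_k|\le K/N$ everywhere, and such that the scores of the current intervals sum to at most $K$ in every round of Section 2.2.*

*Proof.* By (F1) and boundedness, $\psi$ and $w^T\psi$ have uniformly bounded variation on lines parallel to the $z$-axes. A one-dimensional Riemann sum on $\Gamma$ has error at most the variation divided by $N$. Applying this to one variable at a time proves the first claim. The current intervals do not overlap, so the variation bound also proves the second. Evaluation errors contribute $O(Ne^{-N})$. ∎

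**Lemma 3.2.** *Let $g=g_k$ with $k\ge1$. Near every $\lambda_0$ in a dense open set there are analytic functions $0=\theta_0(\lambda)<\dots<\theta_l(\lambda)=1$ such that:*

*(i) $g$ is analytic between their graphs.*

*(ii) Near each graph, on each side, $g$ has a finite expansion of the form* (2.3) *with rational $a\in[0,1)$. The coefficients $g^\pm_{ab}(\lambda,t)$ are analytic near $(\lambda_0,\theta_i(\lambda_0))$, and $g^\pm_{0b}(\lambda,\theta_i(\lambda))=0$ for $b\ge1$.*

*(iii) Each coefficient, and each difference $g^+_{00}-g^-_{00}$, is identically zero or has the form $(t-\theta_i(\lambda))^\nu u(\lambda,t)$, with an integer $\nu\ge0$ and a nonvanishing analytic $u$.*

*Proof.* Apply (F3) to the subanalytic functions in the representation (F2) of $g$. This gives (i). With $\tau=|t-\theta_i(\lambda)|$, it also gives a finite sum

$$g=\sum_b(\log\tau)^bH_b(\lambda,\tau^{1/p}),$$

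where $H_b(\lambda,s)$ is analytic apart from a possible pole of finite order at $s=0$.

Since $g$ is bounded, no unbounded term $\tau^a(\log\tau)^b$ can occur, because the dominant one could not cancel. Thus there are no poles, and $H_b(\lambda,0)=0$ for $b\ge1$. Grouping the powers of $s$ by their residues modulo $p$ gives (ii).

Expand each nonzero function in (iii) in powers of $t-\theta_i(\lambda)$. Its first coefficient that is not identically zero is analytic in $\lambda$, and hence nonzero on a dense open set. Taking $\lambda_0$ in these finitely many sets gives (iii). ∎

We call such points $\lambda_0$ *regular*.

We also use the two-constants theorem in the following form; see [19]. Let $\Omega\subset\mathbb C$ be open and connected, let $I\subset\Omega$ be a nondegenerate segment, and let $E\subset\Omega$ be compact. There is $\gamma>0$ such that

$$\sup_E|u|\le\Big(\sup_I|u|\Big)^\gamma\tag{3.1}$$

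for every holomorphic $u$ with $|u|\le1$ on $\Omega$. The next lemma is a standard discrete version; compare [16].

**Lemma 3.3.** *Let $I$ be real, and let $u_N$ be uniformly bounded holomorphic functions on $\Omega$. If $u_N=O(e^{-cN})$ on $I\cap N^{-1}\mathbb Z$, then $u_N=O(e^{-c'N})$ on $E$ for some $c'>0$.*

*Proof.* Shorten $I$ to a length $L$ such that the discs of radius $2L$ about its points lie in $\Omega$. For large $N$ and $1\le s\le LN/4$, choose $s+1$ equally spaced grid points in $I$ with spacing at least $L/(2s)$. The absolute values of the Lagrange basis polynomials sum on $I$ to at most

$$\sum_{i=0}^s\frac{(2s)^s}{i!(s-i)!}\le(4e)^s.$$

Cauchy's estimate bounds the interpolation remainder by $K2^{-s}$. Hence $|u_N|\le K\big((4e)^se^{-cN}+2^{-s}\big)$ on $I$. Take $s=\lfloor\eta N\rfloor$ with $\eta>0$ small, and apply (3.1). ∎

### 3.2. Well-Definedness.

Fix a level $k$, write $g=g_k$, and let $\lambda_0$ be regular. By Lemma 3.2, $g(\lambda,\cdot)\in\mathcal H_j$ for all large $j$ and all $\lambda$ in a fixed neighborhood of $\lambda_0$. For (H3), note that by (iii) each jump is either identically zero or bounded away from zero.

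**Lemma 3.4.** *There is $c>0$ such that, for $\lambda$ near $\lambda_0$ and large $N$, the set $T$ has points strictly on both sides of each nonzero interior jump of $g(\lambda,\cdot)$, at distance at most $e^{-cN}$ from it.*

*Proof.* Let the jump at $\theta$ have modulus at least $J>0$. On at least one side, the limit of $g(\lambda,\cdot)$ differs from $g(\lambda,\theta)$ by at least $J/2$. Consider the nested intervals containing $\theta$ that arise from halving the grid intervals. Whenever $\theta$ is a subdivision point, take the interval on that side.

By (2.4), for large $N$ the endpoint values of $g(\lambda,\cdot)$ on each of these intervals differ by at least $J/3$. Since $w$ is bounded and Lipschitz, Lemma 3.1 gives

$$J/3\le K\big(D(\alpha,\beta)+1/N\big).$$

Their scores are therefore bounded below by a positive constant. By Lemma 3.1, at most a fixed number $K'$ of current intervals can have a score this large. The nested intervals are thus kept in all rounds with $\lfloor\sqrt{N/\ell}\rfloor\ge K'$. The interval in round $\ell$ has length $2^{1-\ell}/N$, so the two outer points added in the last such round have the required property. ∎

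The next two lemmas use the hypothesis

$$V_k\text{ is exponentially accurate at }(\lambda_0,t)\text{ for a dense set of }t\in(0,1).\tag{3.2}$$

**Lemma 3.5.** *Suppose* (3.2) *holds. There is $j_*$ such that, for $\lambda$ near $\lambda_0$ and large $N$, the algorithm selects an admissible model with $j\le j_*$.*

*Proof.* The function $g(\lambda,\cdot)$ satisfies (A1) by Lemma 3.1. By (3.2), each of its finitely many pieces contains a fixed interval on which the fine values have error at most $e^{-cN}$, uniformly for $\lambda$ near $\lambda_0$. It therefore satisfies (A2) for a sufficiently large $j_*$. ∎

### 3.3. Convergence Proof.

**Lemma 3.6.** *Let $\lambda_0$ be regular and suppose* (3.2) *holds. Then $h_k(\lambda,\cdot)$, as an approximation of $g_k(\lambda,\cdot)$ in $L^1(0,1)$, is exponentially accurate at $\lambda_0$.*

*Proof.* If the claim fails, there is a sequence of runs with $N\to\infty$ and $\lambda\to\lambda_0$ whose errors are at least $e^{-o(N)}$. We show that the errors are exponentially small along a subsequence.

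Write $g=g_k(\lambda,\cdot)$ and $h=h_k(\lambda,\cdot)$, suppressing the sequence index. Call a quantity *negligible* if it is $O(e^{-cN})$ for some $c>0$. By Lemma 3.5, we may assume that $h\in\mathcal H_j$ for a fixed $j$. We may also assume that the breakpoints of $h$ converge to a finite set $\Theta$, and that the intervals in (A2) converge.

*Step 1: Pairing the breakpoints.* Near each point of $(0,1)\setminus\Theta$, the functions $h$ are eventually holomorphic and uniformly bounded. By Montel's theorem we may assume that they converge to a function analytic on $(0,1)\setminus\Theta$. By (A1) and Lemma 3.1, this limit equals $g_k(\lambda_0,\cdot)$ outside a finite set.

Suppose $\theta_i(\lambda_0)\notin\Theta$. By uniqueness of the expansion, the singular coefficients at this breakpoint and the difference $g^+_{00}-g^-_{00}$ vanish for $\lambda=\lambda_0$. By Lemma 3.2(iii), they vanish for all nearby $\lambda$. Such a breakpoint affects only one value of $g$, and we disregard it.

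If a point of $\Theta$ is not among the $\theta_i(\lambda_0)$, give $g$ an artificial breakpoint at the corresponding breakpoint of $h$. The breakpoints of $g$ and $h$ are now paired, and the members of each pair have the same limit.

*Step 2: Away from the breakpoints.* Consider a component of $(0,1)\setminus\Theta$. By (A2) and (3.2), it contains a fixed interval, free of disregarded breakpoints, on whose grid points both $h-V_k$ and $g-V_k$ are negligible. By Lemma 3.3, $h-g$ is negligible on every compact subset of the component.

*Step 3: Separating the terms at a breakpoint.* Fix a pair of breakpoints. Translate so that the breakpoint of $g$ is $0$ and that of $h$ is $\delta$. Then $\delta\to0$. We treat the right side and omit the superscript $+$; the left side follows by reflection. Choose $p$ and $B$ so that both expansions have $a\in\frac1p\mathbb Z$ and $b\le B$.

Fix a small $\rho>0$. Both expansions continue holomorphically to the universal cover of the annulus $\rho/2<|t|<2\rho$, which is a strip in the variable $\log t$. They are uniformly bounded on compact subsets. By Step 2 and (3.1), $g-h$ is negligible on every bounded arc of the lifted circle $|t|=\rho$.

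Let $\Lambda$ denote analytic continuation once counterclockwise around the circle. A fixed polynomial in $\Lambda$ preserves negligibility on bounded arcs. Put

$$g_{[a]}=t^a\sum_b(\log t)^bg_{ab}(t),\qquad h_{[a]}=(t-\delta)^a\sum_b(\log(t-\delta))^bh_{ab}(t).$$

The circle surrounds both $0$ and $\delta$, so $(\Lambda-e^{2\pi ia})^{B+1}$ annihilates both functions. The numbers $e^{2\pi ia}$ are distinct. By the Chinese remainder theorem, a fixed polynomial in $\Lambda$ maps $g-h$ to $g_{[a]}-h_{[a]}$. Each of these differences is therefore negligible on bounded arcs.

The operator $(e^{-2\pi ia}\Lambda-1)^b$ annihilates the terms whose logarithmic power is below $b$. In the term of power $b$, it replaces the logarithmic factor by $b!(2\pi i)^b$. We obtain the following statement.

> $(*)$ Suppose $b\ge-1$ and $g_{ab'}=0$ for all $b'>b$. Then $h_{ab'}$ is negligible on $|t|\le\rho$ for all $b'>b$. If $b\ge0$, then $t^ag_{ab}(t)-(t-\delta)^ah_{ab}(t)$ is negligible on bounded arcs of $|t|=\rho$.

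Indeed, if $B>b$, applying the operator with exponent $B$ shows that $h_{aB}$ is negligible on the circle. The maximum principle extends this to the disc. Delete this term and repeat with $B-1$, continuing down to $b+1$. A final application with exponent $b$ proves the last assertion.

*Step 4: The displacement $\delta$ is negligible.* At the ends of $[0,1]$ and at artificial breakpoints, $\delta=0$. Consider any other pair.

Suppose first that $g$ has a nonzero singular coefficient on one side. Choose such a coefficient $g_{ab}$ with $b$ maximal for its $a$. By $(*)$, raising both terms to the power $p$ shows that

$$t^{ap}g_{ab}(t)^p-(t-\delta)^{ap}h_{ab}(t)^p\tag{3.3}$$

is negligible on the circle. Since $ap$ is a nonnegative integer, (3.3) is holomorphic on the disc. It is therefore negligible at $t=\delta$.

The second term of (3.3) vanishes at $t=\delta$. This is clear if $a>0$. If $a=0$, then $b\ge1$, and it follows from (H1). Lemma 3.2 gives $|g_{ab}(\delta)|\ge c|\delta|^\nu$ with $a+\nu>0$. Thus $|\delta|^{p(a+\nu)}$ is negligible, and so is $\delta$.

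Now suppose that all singular coefficients of $g$ vanish on both sides. By $(*)$ and the maximum principle, $g^\pm_{00}-h^\pm_{00}$ is negligible on the disc. Put $\Delta=g^+_{00}-g^-_{00}$. The jump of $h$ equals $\Delta(\delta)$ up to a negligible error. Lemma 3.2(iii) leaves three cases.

- If $\Delta\equiv0$, then $g$ is analytic here apart from one value. We move its breakpoint to that of $h$, so that $\delta=0$.
- If $\Delta=t^\nu u$ with $\nu\ge1$, the jump of $h$ tends to zero. By (H3) it is eventually zero. Hence $\Delta(\delta)$ is negligible, and so is $\delta$.
- If $\nu=0$, then $g$ has a jump bounded away from zero. Lemma 3.4 provides negligible points $t^-<0<t^+$ of $T$. By (A1) and Lemma 3.1, $|h(t^+)-h(t^-)|$ is bounded away from zero. By (2.4), the breakpoint $\delta$ must lie in $[t^-,t^+]$.

*Step 5: Near the breakpoints.* Since $\delta$ is negligible, Cauchy's estimate shows that $h(t+\delta)-g(t)$ is negligible on bounded arcs of the circle. This difference has an expansion centered at $0$, with coefficients $h_{ab}(t+\delta)-g_{ab}(t)$. Apply Step 3 to this expansion and the zero function, using $(*)$ with $b=-1$. All its coefficients are negligible on $|t|\le\rho$.

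The factors $|t|^a(\log|t|)^b$ are integrable, so $\int_{-\rho}^{\rho}|h(t+\delta)-g(t)|\,dt$ is negligible. By the variation bound for $\mathcal H_j$,

$$\int_{-\rho}^{\rho}|h(t+\delta)-h(t)|\,dt\le K|\delta|.$$

At the ends of $[0,1]$ only one side is needed. Together with Step 2, this shows that $\|h-g\|_1$ is negligible, a contradiction. ∎

**Theorem 3.7.** *Let $\psi$ and $w$ be as in Section 2.1. Then $h_1(\xi,\cdot)$, as an approximation of $g_1(\xi,\cdot)$ in $L^1(0,1)$, is exponentially accurate at every $\xi$ in a dense open subset of $(0,1)^m$.*

*In particular, let $\psi:[0,1]^n\to\mathbb R$ be any bounded subanalytic function, and take $m=0$ and $w=1$. Algorithm 1 uses at most $8nN^n$ evaluations, and there is $c>0$, depending on $\psi$, such that*

$$\Big|V_0-\int_{[0,1]^n}\psi(z)\,dz\Big|\le e^{-cN}\qquad\text{for all large }N.$$

*Proof.* We show by downward induction on $k$ that $V_k$ is exponentially accurate on a dense open set $O_k$. This is immediate for $k=n$.

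Suppose it holds for some $k\ge1$. For each open interval $I\subset(0,1)$ with rational endpoints, the set of $\lambda$ for which $\{\lambda\}\times I$ meets $O_k$ is open and dense. By Baire's theorem and Lemma 3.2, the regular points that satisfy (3.2) are dense.

At each such point, Lemma 3.6 shows that $h_k$ is exponentially accurate. Hence so is its integral $V_{k-1}$. Exponential accuracy is an open condition by definition, which completes the induction. The step $k=1$ gives the first claim. When $m=0$, the parameter space is a single point, and the second claim follows. ∎

We now return to problem (1.1). Stationarity is measured by

$$\chi(x)=\max\{-\nabla F(x)^Ts:\ x+s\in C,\ \|s\|\le1\}.$$

**Theorem 3.8.** *Suppose Assumption 1 holds. There is $c>0$, depending only on $f$ and $q$, with the following property. For every $\sigma>0$, every nonempty compact convex $C\subset\mathbb R^n$, and every integer $\ell\ge0$, there is $K$ such that the output of Algorithm 2 satisfies, for all $N$,*

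$$\max_{|\beta|\le\ell}\ \sup_{x\in C}|\partial^\beta F_N(x)-\partial^\beta F(x)|\le Ke^{-cN},\tag{3.4}$$

$$F(x_N)-\min_CF\le Ke^{-cN},\qquad\chi(x_N)\le Ke^{-cN}.\tag{3.5}$$

*The algorithm uses at most $16n^2N^n$ evaluations of $f$. These errors are therefore at most $\epsilon$ with $O(\log^n(1/\epsilon))$ evaluations as $\epsilon\to0$.*

*Proof.* By Theorem 3.7, the function $f$ itself satisfies (2.7) for some fixed $j_*$, some fixed dyadic cube, and all large $N$. The selected index is then at most $j_*$.

There are finitely many dyadic cubes of side at least $2^{-j_*}$. Each contains a smaller cube on which $\|h_1(\xi,\cdot)-G_f(\xi)\|_1$ is uniformly exponentially small. Put $E_N=f_N-f$. By (2.7) and continuity of $G_{E_N}$,

$$\|G_{E_N}(\xi)\|_1\le Ke^{-cN}$$

on one of these finitely many smaller cubes. Moreover, $|E_N(y)|\le K(1+\|y\|)^q$.

The maps $G_{E_N}:\mathbb C^n\to L^1(0,1)$ are entire and uniformly bounded on bounded sets. Compose them with an arbitrary linear functional of norm one, and apply (3.1) to one coordinate at a time. This gives $\|G_{E_N}\|_1\le Ke^{-c_0N}$ on the closed unit polydisc. The constant $c_0>0$ does not involve $\sigma$ or $C$.

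For a multi-index $\alpha$, define

$$U_\alpha(r)=\frac1{\alpha!}\int_{S^{n-1}}E_N(ru)u^\alpha\,du,\qquad A_\alpha=\int_0^\infty\frac{|U_\alpha(r)|}{(1+r)^{q+2}}\,dr.$$

Then $A_\alpha$ is the $L^1$ norm of the Taylor coefficient of $\xi^\alpha$ in $G_{E_N}$. Cauchy's estimate gives $A_\alpha\le Ke^{-c_0N}$, and the growth bound gives $A_\alpha\le K/\alpha!$. Consequently

$$A_\alpha\le Ke^{-c_0N/4}(\alpha!)^{-3/4}.\tag{3.6}$$

Expanding $e^{x^Ty/\sigma^2}$ in (1.2) yields

$$F_N(x)-F(x)=\frac{e^{-x^Tx/2\sigma^2}}{(2\pi\sigma^2)^{n/2}}\sum_\alpha\Big(\frac{x}{\sigma^2}\Big)^\alpha\int_0^\infty U_\alpha(r)\,r^{|\alpha|+n-1}e^{-r^2/2\sigma^2}\,dr.\tag{3.7}$$

We have $\sup_{r\ge0}r^se^{-r^2/4\sigma^2}\le(2\sigma^2)^{s/2}\sqrt{s!}$ for integers $s\ge0$, and $|\alpha|!\le n^{|\alpha|}\alpha!$. The integral in (3.7) is therefore at most $K^{|\alpha|+1}(\alpha!)^{1/2}A_\alpha$ in modulus. By (3.6), on any bounded set of complex $x$,

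$$|F_N(x)-F(x)|\le e^{-c_0N/4}\sum_\alpha K^{|\alpha|+1}(\alpha!)^{-1/4}.$$

The sum is finite. Cauchy's estimate gives (3.4) with $c=c_0/4$. The finitely many small values of $N$ are absorbed into $K$.

Since $x_N$ minimizes $F_N$ on $C$, we have $F(x_N)-\min_CF\le2\sup_C|F_N-F|$. Also, $\nabla F_N(x_N)^Ts\ge0$ whenever $x_N+s\in C$, so $\chi(x_N)\le\|\nabla F_N(x_N)-\nabla F(x_N)\|$. This proves (3.5). ∎

## 4. Lower bounds.

In this section, $\sigma>0$ is fixed and $C=[-1,1]^n$. A *method* assigns to each budget $M$ a measurable, possibly randomized procedure that makes at most $M$ exact evaluations and returns a point $\hat x_M\in C$.

We use functions $f(y)=\|y\|^2+u(y)$ with $u$ bounded. If $\sup|u|$ is small enough, the gradient and Hessian of $u*\phi_\sigma$ have norm at most $1/2$ everywhere. Then $I\preceq\nabla^2F\preceq3I$, the unconstrained minimizer $x_*$ lies in $C$, and

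$$F(x)-\min_CF\ge\max\big\{\tfrac16\|\nabla F(x)\|^2,\ \tfrac12\|x-x_*\|^2\big\}.\tag{4.1}$$

### 4.1. Optimality of the rate.

The following proof combines two standard tools of information-based complexity [18]: a function that vanishes at all evaluation points, and a Gaussian prior.

**Theorem 4.1.** *For every method and every $c>0$ there is a real analytic function $g$ on $\mathbb R^n$ such that, for*

$$f(y)=\|y\|^2+g(y)\mathbf 1_{[2,3]^n}(y),$$

*with probability one,*

$$F(\hat x_M)-\min_CF\ge\exp(-cM^{1/n})\qquad\text{for all large }M.$$

*This $f$ satisfies Assumption 1 with $q=2$.*

*Proof.* Put $\beta=c/9$. Let $e_k$, $k\in\mathbb Z^n$, be the real tensor-product trigonometric orthonormal basis of $L^2([2,3]^n)$, so that $|e_k|\le2^{n/2}$. Take

$$g=\kappa\sum_ke^{-\beta\|k\|_\infty}\zeta_ke_k,$$

where the $\zeta_k$ are independent standard normal variables. Almost surely the series converges on a complex strip, so $g$ is analytic. Choose $\kappa>0$ so small that (4.1) applies with probability at least $1/2$.

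Fix $M$ and let $s=\lceil M^{1/n}\rceil$. Condition on the internal randomness of the method and on the $\zeta_k$ with $\|k\|_\infty>2s$. The remaining coefficients form a finite standard normal vector $\zeta$. Each evaluation reveals an affine functional of $\zeta$, chosen from the earlier answers. By successive conditioning, $\zeta$ given all the answers is standard normal on the affine subspace consistent with them.

Since $(2s+1)^n>M$, some nonzero real trigonometric polynomial $P$, of degree at most $s$ in each variable, vanishes at all evaluation points. Put $Q=P^2/\int_{[2,3]^n}P^2$. This function is nonnegative and has integral one, so its basis coefficients are at most $2^{n/2}$ in modulus. Adding $Q$ to $g$ moves $\zeta$ within the affine subspace by a vector of norm at most

$$Ke^{2\beta s}(4s+1)^{n/2}\le K'e^{3\beta s}.$$

It increases $\partial_1F(\hat x_M)$ by

$$\int_{[2,3]^n}Q(y)\,\frac{y_1-(\hat x_M)_1}{\sigma^2}\,\phi_\sigma(y;\hat x_M)\,dy\ge c_1>0,$$

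where $c_1$ depends only on $n$ and $\sigma$. Hence $\partial_1F(\hat x_M)$ is conditionally normal, with standard deviation at least a positive constant times $e^{-3\beta s}$. It follows that

$$\mathbb P\big[|\partial_1F(\hat x_M)|\le e^{-4\beta s}\big]\le Ke^{-\beta s}.$$

These bounds are summable over $M$. By the Borel–Cantelli lemma, almost surely $|\partial_1F(\hat x_M)|>e^{-4\beta s}$ for all large $M$. By Fubini's theorem, we can fix an analytic $g$ for which (4.1) applies and this event has probability one over the randomness of the method. The objective error then eventually exceeds $e^{-8\beta s}/6\ge\exp(-cM^{1/n})$. ∎

### 4.2. Limits of Gaussian sampling.

Consider methods in which each evaluation point is either taken from a list of $M$ points chosen before any value is seen, or drawn from $\mathcal N(\mu,\sigma^2I)$ with a mean $\mu$ that may depend on the past. This includes nonadaptive quasi-Monte Carlo designs and Algorithm 1 of [12], with any choice of weights.

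**Proposition 4.2.** *Let $f_s(y)=\|y\|^2+\kappa\mathbf 1\{y_1>s\}$ with $\kappa>0$ sufficiently small, and let $x_*(s)$ be the corresponding solution of* (1.1)*. For every such method and almost every $s\in[2,3]$, the quantity $M\|\hat x_M-x_*(s)\|$ does not converge to zero in probability. By* (4.1)*, neither does $M^2$ times the objective error.*

*Proof.* The first coordinate of $x_*(s)$ solves $2x_1+\kappa\varphi(x_1-s)=0$, where $\varphi$ is the $\mathcal N(0,\sigma^2)$ density. Since $\varphi'$ is bounded below by a positive constant on $[-4,-1]$, implicit differentiation gives $dx_1/ds\ge c_1>0$.

Suppose convergence holds on a set $E\subset[2,3]$ of measure $|E|>0$. Fix $\eta>0$, put $\delta=\eta/M$, and let

$$p_M(s)=\mathbb P_s\big[\|\hat x_M-x_*(s)\|\ge c_1\delta/2\big].$$

Then $p_M\to0$ on $E$. Let $H_s$ be the event that, on input $f_s$, some evaluation point has its first coordinate in $(s,s+\delta]$. For both kinds of sampling, $\int_2^3\mathbb P_s[H_s]\,ds\le KM\delta=K\eta$.

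Run the method on $f_s$ and $f_{s+\delta}$ with the same random numbers. Outside $H_s$ the outputs agree, so

$$p_M(s)+p_M(s+\delta)\ge1-\mathbb P_s[H_s].$$

Integrate over $E\cap(E-\delta)$, whose measure tends to $|E|$. The left side tends to zero by dominated convergence. We obtain $|E|\le K\eta$, which is false for small $\eta$. ∎

## 5. Concluding Remarks.

For subanalytic simulation output with a known bound on its growth exponent, the smoothed problem of [12] can be solved globally with $O(\log^n(1/\epsilon))$ evaluations, and this order is optimal. The evaluations need only $O(\log(1/\epsilon))$ correct digits after the decimal point, and the same evaluations serve every $\sigma$ and $C$.

These results concern the information contained in function values. We have not bounded the arithmetic cost of selecting the models or of minimizing $F_N$, and we make no claim about practical performance. The constant $c$ may be very small, since each level of the recursion uses analytic continuation. Nor can any method certify its accuracy on this class, because a subanalytic bump can be placed away from any finite set of evaluation points.

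It remains open whether the rate can be attained with polylogarithmic arithmetic cost, and whether it extends to programs that apply the exponential function to unbounded arguments.

## REFERENCES

[1] A. Amir and D. Levin, *High order approximation to non-smooth multivariate functions*, arXiv:1604.02810, 2016.

[2] G. Bareilles, J. Aspman, J. Němeček, and J. Mareček, *Piecewise polynomial regression of tame functions via integer programming*, arXiv:2311.13544, 2023.

[3] A. S. Berahas, L. Cao, and K. Scheinberg, *Stochastic and noisy oracles in smooth continuous optimization*, arXiv:2610.41086, 2026.

[4] R. Cluckers and D. J. Miller, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J., 156 (2011), pp. 311–348.

[5] G. Comte, J.-M. Lion, and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44 (2000), pp. 884–888.

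[6] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[8] A. Griewank, F. Y. Kuo, H. Leövey, and I. H. Sloan, *High dimensional integration of kinks and jumps – smoothing by preintegration*, J. Comput. Appl. Math., 344 (2018), pp. 259–274.

[9] Z. He and X. Wang, *On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions*, SIAM J. Numer. Anal., 53 (2015), pp. 2488–2503.

[10] P. Lairez, M. Mezzarobba, and M. Safey El Din, *Computing the volume of compact semi-algebraic sets*, in Proceedings of ISSAC 2019; arXiv:1904.11705.

[11] J.-M. Lion and J.-P. Rolin, *Théorème de préparation pour les fonctions logarithmico-exponentielles*, Ann. Inst. Fourier, 47 (1997), pp. 859–884.

[12] A. Maggiar, A. Wächter, I. S. Dolinskaya, and J. Staum, *A derivative-free trust-region algorithm for the optimization of functions smoothed via Gaussian convolution using adaptive multiple importance sampling*, SIAM J. Optim., 28 (2018), pp. 1478–1507.

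[13] Y. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math., 17 (2017), pp. 527–566.

[14] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32 (1984), pp. 555–560.

[15] L. Plaskota and G. W. Wasilkowski, *Adaption allows efficient integration of functions with unknown singularities*, Numer. Math., 102 (2005), pp. 123–144.

[16] R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, *Impossibility of fast stable approximation of analytic functions from equispaced samples*, SIAM Rev., 53 (2011), pp. 308–318.

[17] R. I. Saye, *High-order quadrature methods for implicitly defined surfaces and volumes in hyperrectangles*, SIAM J. Sci. Comput., 37 (2015), pp. A993–A1019.

[18] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

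[19] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT, 60 (2020), pp. 901–915.
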